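\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\paratitle}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\sys}{{\tt FairCut}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\tO}{\widetilde{O}}

\title{FairCut: From Accurate Tractable Models to\\ Near-Optimal Fair and Private Synthetic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

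\begin{abstract}
PreFair and its successors make differentially private synthetic data justifiably fair by forbidding edges in a graphical model. Finding the best such tree is NP-hard, and even the best tree can lose far more than fairness requires. We present \sys, which competes with the best of \emph{all} fair distributions. Here fair means that protected and outcome attributes are independent given the admissible attributes and any further attributes, however the latter are binned.

\sys\ takes $n$ independent rows from an arbitrary population $\mu$ on $d$ attributes, and a separately obtained model $M$ with tractable marginals. It satisfies $\rho$-zCDP and always outputs an exactly fair distribution. For fixed $\eta>0$ and $\alpha\le1$, its expected KL error is at most $\OPT+(2+\eta)\KL{\mu}{M}+\alpha$ using $n=\tO(md^2/\alpha^2+md^{3/2}/(\alpha\sqrt\rho))$ rows. Here $\OPT$ is the least error of any fair distribution and $m$ is the number of joint admissible values. The running time is polynomial in $n$, $d$ and $m$. We prove that the constant $2$ is optimal, and that the number of rows is optimal up to logarithms for $\rho\le1$ and small $\alpha$. For tree-structured populations, a second algorithm reaches $\OPT+\alpha$ with polynomial time and samples, for any number of admissible attributes.
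\end{abstract}

\section{Introduction}

Synthetic data lets the owner of a sensitive table pay for Differential Privacy (DP)~\cite{DMNS} once and then support any number of analyses. Leading generators fit a graphical model to noisy marginals and sample from it~\cite{MST,PGM}. An accurate model also reproduces the biases of the table. Justifiable fairness~\cite{Salimi} specifies which dependencies must go: a protected attribute may influence an outcome only through attributes that have been declared admissible.

Pujol, Gilad and Machanavajjhala~\cite{PreFair} combined the two requirements in PreFair. They restrict the model to a tree in which the admissible attributes separate the protected attributes from the outcomes. They show that finding the best such tree is NP-hard, and give an exponential search and a greedy algorithm. Later systems refine the greedy rule~\cite{PrivCI} or carry edge removal to other generators~\cite{Golob1,Golob2}.

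The question behind this work is how faithful fair and private data can be, and whether that level can be reached efficiently. The best fair tree does not answer it.

\begin{example}\label{ex:tree}
Let a protected attribute and an outcome be the same uniform bit. Each of $k$ admissible attributes independently reveals this bit with probability $1/2$ and is otherwise blank. This population is a tree distribution. Drawing the protected attribute and the outcome independently given the admissible ones is fair, and has KL error $2^{-k}\log2$. Every fair tree has error at least $\frac12\log2$. Indeed, the true tree has total mutual information $(1+k/2)\log2$, while a fair tree has $k+1$ edges, each worth at most $\frac12\log2$.
\end{example}

\emph{We propose \sys, an algorithm that turns any tractable model into exactly fair private data. Its error exceeds that of the best fair distribution by about twice the error of the model, plus an optimal sampling term.}

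A fair distribution is described by a cut of the attributes for each admissible value, and the cost of a cut is a conditional mutual information. This cost is submodular, but three obstacles prevent us from simply minimizing it.
\begin{enumerate}
\item It involves entropies of large sets of attributes, which in general cannot be estimated from polynomially many rows.
\item The model's entropies are a poor substitute, since the model's error can be multiplied by the number $d$ of attributes.
\item There are exponentially many cuts, so a union bound asks for order $d^3$ rows, whereas order $d^2$ turns out to be right.
\end{enumerate}
\sys\ never evaluates the cost of a cut. It repeatedly orders the attributes, uses the model to predict the private rows forwards and backwards along that order, and moves each attribute toward the side that predicts it better. The prediction errors along an order add up to the model's error, whatever the order. Two directions give the factor $2$.

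\paratitle{Our contributions}
\begin{itemize}
\item We give a private algorithm with expected error $\OPT+(2+\eta)\KL{\mu}{M}+\alpha$ for every population $\mu$ and tractable model $M$ (Theorem~\ref{thm:main}). For fixed $\eta$ and $\alpha\le1$ it needs $\tO(md^2/\alpha^2+md^{3/2}/(\alpha\sqrt\rho))$ independent rows, where $m$ counts the joint admissible values. Run with a single cut for all admissible values, it has no dependence on $m$. It then still competes with every undirected graphical model, of any treewidth, that obeys PreFair's separation rule.
\item We prove that no algorithm, efficient or not, can improve the sample bound by more than logarithmic factors when $\rho\le1$ and $\alpha$ is small (Theorem~\ref{thm:lower}). Lowering the constant $2$ takes exponentially many rows (Theorem~\ref{thm:two}).
\item We give a post-processing algorithm that competes with all fair distributions for any number of admissible attributes, at the price of a factor $\tO(d)$ on the model's total variation error (Theorem~\ref{thm:post}). For tree-structured populations this gives error $\OPT+\alpha$ in polynomial time (Corollary~\ref{cor:tree}).
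\end{itemize}
Throughout, $\OPT$ refers to fairness in the sense of Definition~\ref{def:fair}.

\section{Preliminaries}

\paratitle{Data}
There are $d$ attributes, each with at most $q$ values. The attribute set $V$ is partitioned into protected attributes $P$, admissible attributes $A$, outcomes $O$ and remaining attributes $U$, with $P$ and $O$ nonempty. We write $x_T$ for the restriction of a row $x$ to $T\subseteq V$.

A database $D$ has $n\ge2$ rows. Privacy holds for all databases. For accuracy, the rows are drawn independently from a population $\mu$. We write $\E_\mu$ for the mean over one row of $\mu$, $\Eh$ for the average over the rows of $D$, and $\E$ for the expectation over $D$ and the algorithm's coins. Logarithms are natural, $\tO$ hides logarithmic factors, and running times count real arithmetic operations.

\subsection{Concentrated Differential Privacy}

Two databases are neighbors if one is obtained from the other by replacing a row.

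\begin{definition}[zCDP~\cite{BS}]
A mechanism is $\rho$-zCDP if, for all neighbors and all $t>1$, the R\'enyi divergence of order $t$ between its two output distributions is at most $t\rho$.
\end{definition}

This is the R\'enyi guarantee that PreFair provides. We use the following facts~\cite{BS,MT}. Parameters add under adaptive composition and are preserved by post-processing. Gaussian noise of variance $\sigma^2$ on a vector of $\ell_2$-sensitivity $c$ gives $c^2/(2\sigma^2)$-zCDP. The exponential mechanism with parameter $\epsilon$ is $\epsilon^2/2$-zCDP, and on $N\ge2$ scores of sensitivity $c$ it loses $O(c\log N/\epsilon)$ in expectation.

\subsection{Tractable Models}

A \emph{model} $M$ is a distribution over rows. It is \emph{tractable} if every marginal probability $M(x_T)$ can be computed in polynomial time. Trees, graphical models of bounded treewidth, and mixtures of polynomially many of these are tractable.

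We measure the error of a synthetic distribution $Q$ by $\KL{\mu}{Q}$. This extends PreFair's objective: the least error of a distribution that factors over a given tree is a constant minus the total mutual information of its edges~\cite{CL}.

\subsection{Justifiable Fairness}

Justifiable fairness requires that, after intervening on any set $K\supseteq A$, a further intervention on $P$ leaves the distribution of $O$ unchanged~\cite{Salimi}. Synthetic data is released without a causal graph, so we read intervention as conditioning. The two agree for a sampler that draws $K$ and $P$ first.

\begin{definition}[Fair distribution]\label{def:fair}
$Q$ is \emph{fair} if $X_P$ and $X_O$ are independent under $Q$ given any event of positive probability of the form
\[
X_A=a\quad\text{and}\quad X_i\in C_i\ \text{ for all }i\in U,\qquad\text{where } C_i\subseteq\Dom(i).
\]
\end{definition}

Taking each $C_i$ to be a single value or the whole domain gives independence given $X_K$ for all $A\subseteq K\subseteq A\cup U$. If the attributes in $U$ are binary, there are no other conditions. For larger domains, the other conditions ensure that fairness survives when a recipient bins or one-hot encodes these attributes.

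\begin{example}\label{ex:ternary}
Let $X_U$ be uniform on $\{1,2,3\}$. For these three values, let $X_P$ be $+1$, a uniform sign, and $-1$, and let $X_O$ be $1$, $0$ and $1$. Then $X_P$ and $X_O$ are independent, and also independent given $X_U$. Within the bin $\{1,2\}$, however, the two protected groups have outcome rates $2/3$ and $0$. Definition~\ref{def:fair} excludes this distribution.
\end{example}

\section{A Framework for the Most Faithful Fair Data}\label{sec:model}

We first describe the distributions with which we compete. All proofs not given in the text appear in Appendix~\ref{sec:proofs}.

\subsection{Model for a Fair Distribution}

\begin{definition}[Separated distribution]
$Q$ is \emph{separated} if for every $a$ with $Q(X_A=a)>0$ there is a \emph{cut} $S(a)\subseteq U$ such that the protected side $P\cup S(a)$ and the outcome side $O\cup(U\setminus S(a))$ are independent given $X_A=a$.
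\end{definition}

A separated distribution is also justifiably fair in the interventional sense. Draw $X_A$ first, and then draw each other attribute given $X_A$ and the earlier attributes of its own side. Once $A$ is fixed by intervention, nothing on the outcome side reads anything on the protected side.

The next lemma identifies our benchmark. Geiger and Heckerman~\cite{GH} proved the corresponding equivalence for strictly positive binary distributions. We include a proof of the form that we need.

\begin{lemma}\label{lem:sep}
A distribution is fair if and only if it is separated.
\end{lemma}

\subsection{Problem Definition}

Let $\OPT(\mu)$ be the minimum of $\KL{\mu}{Q}$ over all fair $Q$. It is useful to be able to limit how the cut varies with $a$. A \emph{grouping} is a public, efficiently computable map $\varphi:\Dom(A)\to[m]$. Let $\OPT_\varphi(\mu)$ be the minimum over separated $Q$ whose cut depends only on $\varphi(a)$. Two groupings matter most.
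\begin{itemize}
\item If $\varphi$ is one-to-one, with $m=|\Dom(A)|$, then $\OPT_\varphi=\OPT$.
\item If $m=1$, then $\OPT_\varphi$ is at most the error of any undirected graphical model in which $A$ separates $P$ from $O$. To see this, delete $A$ and put the components that meet $P$ on the protected side. This case includes all fair trees.
\end{itemize}

\begin{definition}[The most faithful fair data problem]
Given $D$, $\varphi$ and $\rho$, release under $\rho$-zCDP an efficient sampler for a fair distribution $Q$ whose error is as close as possible to $\OPT_\varphi(\mu)$.
\end{definition}

Write $I_a(S)$ for the mutual information under $\mu$ between the two sides of the cut $S$, given $X_A=a$.

\begin{proposition}\label{prop:price}
A separated $Q$ with cuts $S(a)$ satisfies $\KL{\mu}{Q}\ge\sum_a\mu(a)I_a(S(a))$. Equality holds if $Q$ takes from $\mu$ the law of $X_A$ and the conditional law of each side. In particular,
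\[
\OPT(\mu)=\sum_a\mu(a)\min_{S\subseteq U}I_a(S).
\]
\end{proposition}

\begin{example}
Let $A$ be one uniform bit, and let $P_i,O_i$ for $i\le k$ be further independent uniform bits. Let $U_i$ copy $P_i$ when $A=0$ and copy $O_i$ when $A=1$. This population is already fair, so $\OPT=0$. Every fixed cut costs $\frac k2\log2$, and so every undirected model that obeys the separation rule loses at least this much. A grouping with $m=2$ removes the loss.
\end{example}

\section{Computing a Near-Optimal Fair Distribution}\label{sec:algorithms}

We give two algorithms. The first reads the private rows and pays only a constant factor on the error of the model. The second reads only the model and handles admissible domains of exponential size.

\subsection{The Private Algorithm}

The model $M$ is fixed in this subsection. It may come from public data, or from a private generator run on other rows. We smooth its predictions by setting
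\[
r(x_i\mid x_T)=\frac{n\,M(x_i\mid x_T)+1/|\Dom(i)|}{n+1},
\]
where $M(\cdot\mid x_T)$ is uniform if $M(x_T)=0$. With $B=\log(q(n+1))$,
\begin{equation}\label{eq:smooth}
r(x_i\mid x_T)\ge e^{-1/n}M(x_i\mid x_T)\qquad\text{and}\qquad r(x_i\mid x_T)\ge e^{-B}.
\end{equation}

\paratitle{Forward and backward losses}
A \emph{profile} $\pi=(\pi_1,\dots,\pi_m)$ assigns an ordering of $U$ to each group. A row $x$ belongs to the group $g=\varphi(x_A)$. Its \emph{forward order} is $A,P,\pi_g,O$, and its \emph{backward order} is $A,O,\mathrm{reverse}(\pi_g),P$. The orders within $A$, $P$ and $O$ are fixed.

Let $\ell_i^+(x;\pi)=-\log r(x_i\mid x_T)$, where $T$ is the set of attributes before $i$ in the forward order. Define $\ell_i^-$ in the same way from the backward order. Both lie in $[0,B]$. For a \emph{fractional cut} $s\in[0,1]^{[m]\times U}$, let
\begin{equation}\label{eq:L}
L(x;\pi,s)=\sum_{i\in A\cup P}\ell_i^+ +\sum_{i\in O}\ell_i^- +\sum_{i\in U}\big(s_{g,i}\,\ell_i^+ +(1-s_{g,i})\,\ell_i^-\big).
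\end{equation}
A Boolean $s$ encodes the cuts $S_g=\{i:s_{g,i}=1\}$.

We say that $\pi$ \emph{sorts} $s$ if each $\pi_g$ lists $U$ in nonincreasing order of $s_{g,i}$. If $s$ is Boolean and $\pi$ sorts it, then
\[
Q_{\pi,s}(x)=e^{-L(x;\pi,s)}
\]
is a separated distribution with cut $s$. To sample it, draw $X_A$ from $r$, then draw the protected side in the forward order and, independently, the outcome side in the backward order. We call these distributions \emph{candidates}. There are at most $((|U|+1)!)^m\le d^{md}$ of them.

Algorithm~\ref{alg:main} is noisy projected gradient descent on $s$, with the profile sorted again in every round.

\begin{algorithm}[h]
\caption{\sys}\label{alg:main}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{database $D$, model $M$, sets $P,A,O,U$, grouping $\varphi$, privacy parameter $\rho$}
\Output{a fair distribution $Q$}
Let $\sigma^2=2B^2d/(n\rho)$, \ $\Gamma^2=B^2d+md\sigma^2$ \ and \ $\gamma=\sqrt{md}/(2\Gamma\sqrt n)$\;
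Set every entry of $s^1$ to $1/2$\;
\For{$t=1$ \KwTo $n$}{
Let $\pi^t$ sort $s^t$, breaking ties by a fixed rule\;
Let $G^t_{g,i}=\Eh\big[\mathbf 1[\varphi(x_A)=g]\,(\ell_i^+(x;\pi^t)-\ell_i^-(x;\pi^t))\big]$ for $g\in[m]$, $i\in U$\;
Let $\widetilde G^t=G^t+\mathcal N(0,\sigma^2I)$\;
Let $s^{t+1}$ be $s^t-\gamma\widetilde G^t$ with every entry clipped to $[0,1]$\;
}
Draw $t\in[n]$ and $\tau\in[0,1)$ uniformly, and let $\hat s_{g,i}=\mathbf 1[s^t_{g,i}>\tau]$\;
\Return $Q=Q_{\pi^t,\hat s}$
\end{algorithm}

\paratitle{Correctness and optimality}
The following is our main result.

\begin{theorem}\label{thm:main}
For every tractable model $M$ and every grouping $\varphi$ with $m$ groups, the following hold.
\begin{enumerate}
\item Algorithm~\ref{alg:main} satisfies $\rho$-zCDP.
\item Its output $Q$ is always fair.
\item For every population $\mu$ and every $\eta\in(0,1]$,
\[
\E\,\KL{\mu}{Q}\le\OPT_\varphi(\mu)+(2+\eta)\,\KL{\mu}{M}
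+O\!\left(B\left[d\sqrt{\frac mn}+\frac{md^{3/2}}{n\sqrt\rho}+\frac{md^2\log d}{\eta n}\right]\right).
\]
\end{enumerate}
\end{theorem}

For fixed $\eta$ and $\alpha\le1$, the last term is at most $\alpha$ with $n=\tO(md^2/\alpha^2+md^{3/2}/(\alpha\sqrt\rho))$.

The accuracy bound rests on three lemmas. Let $Q^*$ attain $\OPT_\varphi(\mu)$, let $s^*$ be its Boolean cut, and put $H^*=\E_\mu[-\log Q^*]$. The first lemma is the usual regret bound. It applies because $L$ is affine in $s$ for each profile, even though the loss of the sorted profile need not be convex in $s$.

\begin{lemma}[Optimization]\label{lem:opt}
The output of Algorithm~\ref{alg:main} satisfies
\[
\E\,\Eh[-\log Q]\le\E\max_\pi\Eh L(x;\pi,s^*)+Bd\sqrt{\frac mn}+\frac{Bmd^{3/2}}{n\sqrt\rho}.
\]
\end{lemma}

The second lemma takes the place of submodularity. It says that the optimal cut looks good under all profiles at once, including those that do not sort it.

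\begin{lemma}[Model error]\label{lem:model}
\[
\E\max_\pi\Eh L(x;\pi,s^*)\le H^*+2\,\KL{\mu}{M}+\frac{2d+2md\log d}{n}.
\]
\end{lemma}

The third lemma passes from the database to the population. A direct union bound over the candidates would cost $\tO(d^{3/2}\sqrt{m/n})$. We save a factor $\sqrt d$ by splitting the loss of each candidate into a part that is affine in its cut and a remainder with an exponentially light lower tail. Only the affine part converges at the slow rate $1/\sqrt n$.

\begin{lemma}[Generalization]\label{lem:gen}
Let $Q$ be a candidate that depends on $D$ in any way, and let $\xi\in(0,1)$. Then
\[
(1-\xi)\big(\E\,\KL{\mu}{Q}-\OPT_\varphi(\mu)\big)\le\E\,\Eh[-\log Q]-H^*+O\!\left(Bd\sqrt{\frac mn}+\frac{Bmd^2\log d}{\xi n}\right).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The data enters only through the vectors $G^t$. Given the earlier noisy gradients, each row contributes a vector of norm at most $B\sqrt d/n$ to $G^t$. The sensitivity is therefore at most $2B\sqrt d/n$, and each round is $(\rho/n)$-zCDP. Composition gives (1). Candidates are separated, so Lemma~\ref{lem:sep} gives (2). For (3), chain Lemmas~\ref{lem:gen}, \ref{lem:opt} and~\ref{lem:model} with $\xi=\eta/(2+\eta)$. Then $2/(1-\xi)=2+\eta$ and $1/\xi\le3/\eta$.
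\end{proof}

\paratitle{Complexity and privacy budget}
Algorithm~\ref{alg:main} makes $O(n^2d)$ marginal queries to $M$ and $O(n^2d+nmd\log d)$ other operations. Each synthetic row costs $O(dq)$ queries. If $M$ is fitted under $\rho$-zCDP on a disjoint set of rows, the whole pipeline is still $\rho$-zCDP, because each row is read by only one stage.

\subsection{The Post-Processing Algorithm}

With many admissible attributes, we can neither store a cut for every admissible value nor observe rows for most of these values. Algorithm~\ref{alg:post} computes each cut on demand, from rows simulated by the model. The seed is fixed once. Otherwise the output would be a mixture over cuts, which need not be fair.

\begin{algorithm}[h]
\caption{On-demand \sys}\label{alg:post}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{model $M$, sets $P,A,O,U$, integer $N\ge2$, one random seed shared by all calls}
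\Output{one synthetic row}
Draw $a$ one attribute at a time from $r$, defined with $N$ in place of $n$\;
\eIf{$M(a)=0$}{Let $Q_a$ be uniform on $\Dom(V\setminus A)$\;}{
Using the shared seed, draw $N$ rows from $M_a=M(\cdot\mid X_A=a)$\;
Using the rest of the shared seed, run Algorithm~\ref{alg:main} on them with attributes $V\setminus A$, model $M_a$, $m=1$ and $\sigma=0$, and call the output $Q_a$\;}
\Return $a$ together with a fresh draw from $Q_a$
\end{algorithm}

\begin{theorem}\label{thm:post}
Let $M$ be tractable and $B=\log(q(N+1))$. Algorithm~\ref{alg:post} reads no private data and runs in time polynomial in $d$, $q$ and $N$. For every seed, its output distribution $Q$ is fair. For every $\mu$, in expectation over the seed,
\[
\E\,\KL{\mu}{Q}\le\OPT(\mu)+2dB\cdot\TV(\mu,M)+O\!\left(B\left[\frac d{\sqrt N}+\frac{d^2\log d}N\right]\right).
\]
\end{theorem}

\subsection{Starting from a Private Tree}

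For an end-to-end guarantee, we take $M$ to be a private Chow--Liu tree, selected as in MST~\cite{MST} with no fairness constraint. Let $\kappa_{\rm tree}(\mu)$ be the least error of any tree distribution.

\begin{lemma}\label{lem:cl}
A polynomial-time $\rho$-zCDP algorithm outputs a tree model $M$ with
\[
\E\,\KL{\mu}{M}\le\kappa_{\rm tree}(\mu)+\tO\!\left(q^2\left[\frac d{\sqrt n}+\frac{d^{3/2}}{n\sqrt\rho}\right]\right).
\]
\end{lemma}

\begin{corollary}\label{cor:tree}
Fix $q$ and $\eta\in(0,1]$, and let $\alpha,\rho\in(0,1]$. There are $\rho$-zCDP algorithms that always output a fair $Q$ and have the following guarantees.
\begin{enumerate}
\item For every $\mu$ and $\varphi$, we have $\E\,\KL{\mu}{Q}\le\OPT_\varphi(\mu)+(2+\eta)\kappa_{\rm tree}(\mu)+\alpha$, using $\tO(md^2/\alpha^2+md^{3/2}/(\alpha\sqrt\rho))$ rows and time polynomial in this number.
\item For every tree distribution $\mu$ and every choice of $P$, $A$ and $O$, we have $\E\,\KL{\mu}{Q}\le\OPT(\mu)+\alpha$. The number of rows, the running time and the time per synthetic row are polynomial in $d$, $1/\alpha$ and $1/\rho$.
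\end{enumerate}
\end{corollary}

\begin{proof}
For (1), apply Lemma~\ref{lem:cl} to half of the rows and Theorem~\ref{thm:main} to the other half. For (2), choose $N$ so that the last term of Theorem~\ref{thm:post} is at most $\alpha/2$. Since $\kappa_{\rm tree}(\mu)=0$, Lemma~\ref{lem:cl} and the inequalities of Pinsker and Jensen give $\E\,\TV(\mu,M)\le\alpha/(4dB)$ with polynomially many rows.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now answer two questions about Theorem~\ref{thm:main}. Both answers apply to algorithms with unlimited running time that are given $M$.

\paratitle{Q1: Can fewer rows suffice}
The next theorem matches the dependence on $d$, $m$, $n$ and $\rho$.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Let $k,m\ge1$, $n\ge2$, $0<\rho\le1$ and $d=3k+1$. There are a schema, with $3k$ binary attributes and one admissible attribute with $m$ values, and a tractable model $M$, such that every $\rho$-zCDP algorithm that always outputs a fair $Q$ satisfies, for some $\mu$,
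\[
\E\,\KL{\mu}{Q}\ge\OPT(\mu)+3\,\KL{\mu}{M}+c\min\left\{d,\ d\sqrt{\frac mn}+\frac{md^{3/2}}{n\sqrt\rho}\right\}.
\]
For $m=1$, the population $\mu$ is a tree distribution. Without the term containing $\rho$, the bound also holds for non-private algorithms.
\end{theorem}

Consider tree populations with bounded $q$ and $|\Dom(A)|$, and let $\rho\le1$ and $\alpha\le\min\{c,1\}$. By Corollary~\ref{cor:tree} and Theorem~\ref{thm:lower}, the worst-case number of rows needed for error $\OPT+\alpha$ is
\[
\widetilde\Theta\!\left(\frac{d^2}{\alpha^2}+\frac{d^{3/2}}{\alpha\sqrt\rho}\right).
\]
With neither fairness nor privacy, $\tO(d/\alpha)$ rows suffice to learn such a population~\cite{BGPV}. Optimal fairness thus squares the sample complexity. Privacy then adds only logarithmic factors as long as $\rho\ge\alpha^2/d$.

\paratitle{Q2: Must the model's error be paid twice}
It must, because the two sides of a cut can contain the same flaw of the model.

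\begin{theorem}\label{thm:two}
Let $d=2k$ and $n\le2^{k-1}$. There is a tree model $M$ on $d$ binary attributes such that every algorithm that always outputs a fair $Q$ satisfies, for some $\mu$ with $\KL{\mu}{M}=\log2$,
\[
\E\,\KL{\mu}{Q}\ge\OPT(\mu)+2\,\KL{\mu}{M}-O(nk/2^k).
\]
\end{theorem}

\section{Related Work}

\paratitle{Private and fair data generation}
PreFair~\cite{PreFair} is the closest work. Its guarantees of optimality compare with fair trees in the limit of no noise, and they require either exponential time or $U=\emptyset$. PrivCI~\cite{PrivCI} checks separation at each step of a private Kruskal algorithm and is evaluated empirically. Golob, Pentyala and De Cock~\cite{Golob1,Golob2} apply edge cuts to many generators and measure their cost on real data. Non-private repair for conditional independence appears in~\cite{Salimi,OTClean}. None of these works bounds the error of private data against the best of all fair distributions. Our results are consistent with PreFair's NP-hardness theorem, since our output need not be a tree.

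\paratitle{Independence and cuts}
Lemma~\ref{lem:sep} follows Geiger and Heckerman~\cite{GH} and serves only to interpret the benchmark. Cuts that vary with $a$ are an instance of context-specific independence~\cite{CSI}. Narasimhan and Bilmes~\cite{NB} find nearly independent partitions by submodular minimization of conditional mutual information, using estimates of entropies. We require no such estimates.

\paratitle{Techniques}
Sorting and threshold rounding come from the Lov\'asz extension~\cite{Lovasz} and its use in online~\cite{HK} and private online~\cite{CC} submodular minimization. El Halabi and Jegelka~\cite{EJ} analyze the same steps for functions that are only approximately submodular. Noisy gradient descent is standard~\cite{BST}.

The split in Lemma~\ref{lem:gen} is modeled on an argument of Carmon, Livni and Yehudayoff~\cite{CLY} for convex losses, where the remainder is nonnegative. Our losses are not convex, and we control the remainder through an exponential moment, as in the theory of fast rates~\cite{GM}. Theorem~\ref{thm:lower} uses fingerprinting~\cite{BUV} in the form of a score attack~\cite{CWZ}.

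\section{Extensions and Limits of \sys}

\paratitle{Approximate inference}
The proof of Theorem~\ref{thm:main} uses only that $r$ is a fixed family of probability vectors satisfying~\eqref{eq:smooth}. Suppose that a deterministic routine returns a probability vector $\widetilde M(\cdot\mid x_T)$ within $\beta=1/(qn)$ of $M(\cdot\mid x_T)$ in every entry. Then $r\propto\widetilde M+\beta$ satisfies~\eqref{eq:smooth}. The theorem therefore also covers models that admit only approximate inference of this kind.

\paratitle{Other readings of fairness}
The benchmark is Definition~\ref{def:fair}. It excludes distributions that are fair only before binning, as in Example~\ref{ex:ternary}, and those that are fair only relative to one directed graph. As in PreFair, fairness is a property of the distribution from which synthetic rows are drawn. We make no claim about classifiers that are trained on those rows and then deployed on the real population.

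\paratitle{Open questions}
The sample bound in Corollary~\ref{cor:tree}(2) is not optimized. Theorem~\ref{thm:lower} uses many protected attributes and outcomes, so fewer rows may suffice when there are only a few. We have not evaluated \sys\ experimentally.

\section{Conclusion}

We have shown how to compete privately with the best fair distribution, given a tractable model of the population. For an admissible domain of polynomial size, \sys\ does so in polynomial time, with an essentially optimal factor on the model's error and a number of rows that is optimal up to logarithms. For tree-structured populations, the optimum can be approached in polynomial time for every assignment of roles to the attributes.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Suppose that $Q$ is separated. Given $X_A=a$, an event of Definition~\ref{def:fair} is the intersection of an event about one side with an event about the other. Conditioning on it keeps the sides independent, so $Q$ is fair.

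Conversely, let $Q$ be fair and fix $a$ of positive probability. For each $i\in U$, take a block of indeterminates $z_i=(z_{i,v})_{v\in\Dom(i)}$, and put
\[
Z_{po}=\sum_{u\in\Dom(U)}Q(X_P=p,X_O=o,X_U=u\mid X_A=a)\prod_{i\in U}z_{i,u_i}.
\]
By fairness, each minor $Z_{po}Z_{p'o'}-Z_{po'}Z_{p'o}$ vanishes when every block is a $0/1$ vector. The minor is a quadratic form in each block, and a quadratic form that vanishes on all $0/1$ vectors is zero. Applying this to one block at a time shows that all minors vanish identically.

The matrix $(Z_{po})$ therefore has rank one over the field of rational functions. Divide a nonzero column by the greatest common divisor of its entries, obtaining polynomials $F_p$ with no common factor. Then $Z_{po}=F_pG_o$ for rational functions $G_o$. In lowest terms, the denominator of $G_o$ divides every $F_p$, so $G_o$ is a polynomial.

Each nonzero $Z_{po}$ has degree exactly one in each block, and degrees add under multiplication. So if a block occurs in some $F_p$, it occurs in no $G_o$. Let $S$ be the set of blocks that occur in some $F_p$. Comparing coefficients gives $Q(p,o,u\mid a)=f(p,u_S)\,f'(o,u_{U\setminus S})$ for real functions $f$ and $f'$. A joint probability table of rank one is the product of its marginals, so the two sides are independent.
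\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
Let $\mu_a^\pm$ and $Q_a^\pm$ be the laws of the two sides given $X_A=a$. Expanding the logarithm gives
\[
\KL{\mu}{Q}=\KL{\mu_A}{Q_A}+\sum_a\mu(a)\Big(I_a(S(a))+\KL{\mu_a^+}{Q_a^+}+\KL{\mu_a^-}{Q_a^-}\Big).
\]
The divergences on the right are nonnegative, and they vanish for the stated choice of $Q$. The formula for $\OPT$ follows from Lemma~\ref{lem:sep}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:algorithms}}

We use two elementary tools.

\paratitle{A maximal inequality}
If functions $Y_1,\dots,Y_J$ satisfy $\E_\mu e^{\lambda Y_j}\le1$ for some $\lambda>0$, then
\begin{equation}\label{eq:max}
\E\max_j\Eh Y_j\le\frac{\log J}{\lambda n}.
\end{equation}
Indeed, Jensen's inequality and independence give $\exp(\lambda n\,\E\max_j\Eh Y_j)\le\sum_j(\E_\mu e^{\lambda Y_j})^n\le J$.

\paratitle{Hybrid distributions}
Let $Q$ be separated with Boolean cut $s$. For a row in group $g$, put $W^+=A\cup P\cup S_g$ and $W^-=O\cup(U\setminus S_g)$. Then $Q=Q^+Q^-$, where $Q^+(x)=Q(x_{W^+})$ and $Q^-(x)=Q(x_{W^-}\mid x_A)$. Conditional distributions given null events are chosen arbitrarily.

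Let $\pi$ be any profile, which need not sort $s$. Let $T_i^\pm$ be the set of attributes before $i$ in the forward or backward order. For any family $f(\cdot\mid x_T)$ of conditional distributions, define
\begin{equation}\label{eq:hybrid}
R^\pm(x)=Q^\pm(x)\prod_{i\notin W^\pm}f(x_i\mid x_{T_i^\pm}).
\end{equation}
Both $R^+$ and $R^-$ are probability distributions. To see this, generate the attributes in the corresponding order. The order starts with $A$, and $x_A$ determines the rest of the order and the sets $W^\pm$. Draw each $i\in W^\pm$ from $Q$ given the earlier attributes of $A\cup W^\pm$, and draw every other attribute from $f$. The resulting law is $R^\pm$.

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
The profile $\pi^t$ sorts $\hat s$, and the mean of $\hat s$ over $\tau$ is $s^t$. The function $s\mapsto\Eh L(x;\pi^t,s)$ is affine with gradient $G^t$. Hence
\[
\E\,\Eh[-\log Q]=\frac1n\sum_t\E\,\Eh L(x;\pi^t,s^t)
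\le\E\max_\pi\Eh L(x;\pi,s^*)+\frac1n\sum_t\E\langle G^t,s^t-s^*\rangle.
\]
Clipping is Euclidean projection onto the cube, so
\[
\|s^{t+1}-s^*\|^2\le\|s^t-s^*\|^2-2\gamma\langle\widetilde G^t,s^t-s^*\rangle+\gamma^2\|\widetilde G^t\|^2.
\]
The noise in round $t$ has mean zero and is independent of $s^t$ and $G^t$. Also $\E\|\widetilde G^t\|^2\le\Gamma^2$ and $\|s^1-s^*\|^2\le md/4$. Summing over $t$ gives
\[
\frac1n\sum_t\E\langle G^t,s^t-s^*\rangle\le\frac{md}{8\gamma n}+\frac{\gamma\Gamma^2}2=\frac{\Gamma\sqrt{md}}{2\sqrt n}
\le\frac{Bd}2\sqrt{\frac mn}+\frac{Bmd^{3/2}}{n\sqrt{2\rho}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
We may assume that $\KL{\mu}{M}$ is finite. Let $R_\pi^\pm$ be the hybrids~\eqref{eq:hybrid} for $Q^*$, the profile $\pi$ and $f=r$. Fix $x$ in the support of $\mu$. By~\eqref{eq:smooth} and the chain rule for $M$,
\[
\sum_{i\in V}\ell_i^\pm\le-\log M(x)+\frac dn.
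\]
By the definition of the hybrids, $\sum_{i\notin W^\pm}\ell_i^\pm=\log Q^{*\pm}(x)-\log R_\pi^\pm(x)$. Subtracting gives
\[
\sum_{i\in W^\pm}\ell_i^\pm\le-\log Q^{*\pm}(x)+\log\frac{\mu(x)}{M(x)}+\frac dn+\log\frac{R_\pi^\pm(x)}{\mu(x)}.
\]
Adding the inequalities for the two signs, we get
\[
L(x;\pi,s^*)\le-\log Q^*(x)+2\log\frac{\mu(x)}{M(x)}+\frac{2d}n+\log\frac{R_\pi^+(x)}{\mu(x)}+\log\frac{R_\pi^-(x)}{\mu(x)}.
\]
The first three terms do not depend on $\pi$, and their mean is $H^*+2\KL{\mu}{M}+2d/n$. We have $\E_\mu[R_\pi^\pm/\mu]\le1$, and there are at most $d^{md}$ profiles. By~\eqref{eq:max} with $\lambda=1$, each of the last two terms contributes at most $md\log d/n$.
\end{proof}

For Lemma~\ref{lem:gen} we need one more inequality.

\begin{lemma}\label{lem:tail}
Let $\Delta$ be a random variable with finitely many values, such that $\Delta\le b$ for some $b\ge0$ and $\E e^{-\Delta/2}\le1$. For $\xi\in(0,1)$ and $\lambda=2\xi/(4+b)$,
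\[
\E\exp\big(\lambda[(1-\xi)\E\Delta-\Delta]\big)\le1.
\]
\end{lemma}

\begin{proof}
Let $\psi(t)=e^{-t}-1+t\ge0$. The hypothesis gives $\E\psi(\Delta/2)\le\E\Delta/2$. We claim that
\[
\psi(\lambda t)\le\lambda^2(4+b)\,\psi(t/2)\qquad\text{for all }t\le b.
\]
For $t\le0$, the function $\psi(t)$ is a power series in $|t|$ with nonnegative coefficients, starting at degree two. Since $2\lambda\le1$, this gives $\psi(\lambda t)\le4\lambda^2\psi(t/2)$. For $0\le t\le b$, use the bounds $u^2/(2+u)\le\psi(u)\le u^2/2$, valid for $u\ge0$. They give $\psi(\lambda t)\le\lambda^2t^2/2$ and $\psi(t/2)\ge t^2/(8+2b)$, which proves the claim. Therefore
\[
\E e^{-\lambda\Delta}=1-\lambda\E\Delta+\E\psi(\lambda\Delta)\le1-\lambda(1-\xi)\E\Delta\le e^{-\lambda(1-\xi)\E\Delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
All functions below are considered on the support of $\mu$. Let $h_i^\pm(x;\pi)=-\log\mu(x_i\mid x_{T_i^\pm})\ge0$, and define $\Lambda(x;\pi,s)$ by~\eqref{eq:L} with $h$ in place of $\ell$.

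\emph{Step 1: an affine certificate of optimality.}
If $s$ is Boolean and $\pi$ sorts it, then $e^{-\Lambda}=\mu(x_{W^+})\,\mu(x_{W^-}\mid x_A)$. This is the density of a separated distribution with cut $s$, so $\E_\mu\Lambda(x;\pi,s)\ge H^*$. A fractional $s$ is the average of its threshold roundings, and a profile that sorts $s$ sorts all of them. Hence $\max_\pi\E_\mu\Lambda(x;\pi,s)\ge H^*$ for every $s$ in the cube.

Since $\Lambda$ is affine in $s$, the minimax theorem gives a distribution $\nu$ on profiles such that $\bar\Lambda(x;s)=\sum_\pi\nu(\pi)\Lambda(x;\pi,s)$ satisfies
\begin{equation}\label{eq:cert}
\E_\mu\bar\Lambda(x;s)\ge H^*\qquad\text{for all }s.
\end{equation}
The distribution $\nu$ depends only on $\mu$ and $\varphi$.

\emph{Step 2: the remainder.}
For a candidate $Q$ with cut $s$, put $\Delta_Q(x)=-\log Q(x)-\bar\Lambda(x;s)$. Then $\Delta_Q\le dB$. For any profile $\pi$, let $R^\pm$ be the hybrids~\eqref{eq:hybrid} for $Q$, the profile $\pi$ and the conditionals of $\mu$. The chain rule for $\mu$ gives
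\[
Q(x)\,e^{\Lambda(x;\pi,s)}=\frac{R^+(x)}{\mu(x)}\cdot\frac{R^-(x)}{\mu(x)}.
\]
By Cauchy--Schwarz, the square root of the right side has mean at most $1$ under $\mu$. Averaging over $\nu$ and using the convexity of the exponential, we obtain $\E_\mu e^{-\Delta_Q/2}\le1$. Now apply Lemma~\ref{lem:tail} with $b=dB$, and then~\eqref{eq:max} over all candidates:
\begin{equation}\label{eq:rem}
\E\max_Q\big[(1-\xi)\E_\mu\Delta_Q-\Eh\Delta_Q\big]\le\frac{(4+dB)\,md\log d}{2\xi n}.
\end{equation}

\emph{Step 3: the affine part.}
Let $y_i=\sum_\pi\nu(\pi)(h_i^+-h_i^-)$, so that
\[
\bar\Lambda(x;s)=\bar\Lambda(x;0)+\sum_{g,i}s_{g,i}\,\mathbf 1[\varphi(x_A)=g]\,y_i(x).
\]
For each profile, $\Pr_\mu[h_i^\pm>t]\le qe^{-t}$. Integrating gives $\E_\mu(h_i^\pm)^2\le(\log q+2)^2$. Since $h_i^\pm\ge0$, it follows that $\E_\mu y_i^2\le2(\log q+2)^2$. The deviation $(\E_\mu-\Eh)\bar\Lambda(x;0)$ has expectation zero. Bounding each other deviation by its standard deviation, and applying Cauchy--Schwarz over $g$, we get
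\begin{equation}\label{eq:aff}
\E\max_s(\E_\mu-\Eh)\bar\Lambda(x;s)\le\sum_{i\in U}\sum_{g}\sqrt{\frac{\E_\mu[\mathbf 1[\varphi(x_A)=g]\,y_i^2]}n}\le\sqrt2\,(\log q+2)\,d\sqrt{\frac mn}.
\end{equation}

\emph{Step 4: combining the bounds.}
For a candidate $Q$ with cut $s$,
\[
\KL{\mu}{Q}-\OPT_\varphi(\mu)=\E_\mu[-\log Q]-H^*=\E_\mu\Delta_Q+\big(\E_\mu\bar\Lambda(x;s)-H^*\big).
\]
The last bracket is nonnegative by~\eqref{eq:cert}. So $1-\xi$ times the left side is at most
\[
(1-\xi)\E_\mu\Delta_Q+\E_\mu\bar\Lambda(x;s)-H^*
=\big[(1-\xi)\E_\mu\Delta_Q-\Eh\Delta_Q\big]+(\E_\mu-\Eh)\bar\Lambda(x;s)+\Eh[-\log Q]-H^*.
\]
Take expectations and apply~\eqref{eq:rem} and~\eqref{eq:aff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
For a fixed seed, $Q_a$ is determined by $a$ and is a product across a cut. Hence $Q$ is separated, and so it is fair. The model $M_a$ is tractable and can be sampled one attribute at a time, which gives the running time.

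Let $\delta=B(d/\sqrt N+d^2\log d/N)$. Apply Theorem~\ref{thm:main}(3) with population and model both equal to $M_a$, with $\eta=1$, and with $\sigma=0$, which removes the term containing $\rho$. This gives $\E\,\KL{M_a}{Q_a}\le\OPT(M_a)+O(\delta)$. By~\eqref{eq:smooth}, $\KL{M_A}{Q_A}\le d/N$. The chain rule and Proposition~\ref{prop:price} give $\E\,\KL{M}{Q}\le\OPT(M)+O(\delta)$. Thus for every fair $Q'$,
\begin{equation}\label{eq:underM}
\E\,\E_M[-\log Q]\le\E_M[-\log Q']+O(\delta).
\end{equation}

Let $Q^*$ attain $\OPT(\mu)$. Write it as a product of $d$ conditionals: first those of $A$, and then those of each other attribute given $A$ and the earlier attributes of its side. Mix each conditional with the uniform distribution, with weight $1/(N+1)$ on the latter. The resulting $Q'$ is separated, and $-\log Q'\le-\log Q^*+d/N$.

Both $-\log Q$ and $-\log Q'$ take values in $[0,dB]$. Replacing $M$ by $\mu$ therefore changes each side of~\eqref{eq:underM} by at most $dB\cdot\TV(\mu,M)$. Subtracting the entropy of $\mu$ finishes the proof.
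\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cl}]
This is a standard analysis, which we include for completeness.

\emph{Structure.}
The empirical entropy of one or two attributes has sensitivity $O(\log n/n)$ and bias at most $q^2/n$~\cite{Paninski}. By McDiarmid's inequality, the largest error among the empirical pairwise mutual informations has expectation $O(q^2/n+\log n\sqrt{\log d/n})$.

Run Kruskal's algorithm on these scores, choosing each edge by the exponential mechanism with $\epsilon=\sqrt{\rho/d}$. This uses at most $\rho/2$ of the budget. In step $j$, one of the $j$ heaviest edges of a maximum-score tree closes no cycle. So the best available score is at least the $j$th largest score in that tree. The expected total loss in score is thus $\tO(d^{3/2}/(n\sqrt\rho))$. By the Chow--Liu identity~\cite{CL}, the best distribution on the chosen tree has expected error within the claimed bound.

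\emph{Parameters.}
Root the tree. Release the empirical marginals of the root and of the edges with Gaussian noise of standard deviation $\sigma_0=\sqrt{2d/\rho}/n$, which uses the other half of the budget. With probability at least $1-1/n$, every released entry is within $\beta=C\sqrt{\log(ndq)}\,(n^{-1/2}+\sigma_0)$ of its population value, for a large constant $C$. Clip the entries to $[0,1]$, add $\beta$, and normalize to obtain the conditional $M(v\mid u)$ of each attribute given its parent. The root is treated as having a constant parent.

On this event, $M(v\mid u)\ge\mu(u,v)/(\mu(u)+2q\beta)$. Each attribute therefore adds at most $\sum_u\mu(u)\log(1+2q\beta/\mu(u))\le2q^2\beta$ to the error. In all cases $M(v\mid u)\ge1/(2q\sqrt n)$, so the complementary event adds at most $d\log(2q\sqrt n)/n$ in expectation.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
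\emph{Construction.}
Let
\[
w=\min\left\{\frac1{256},\ \max\left\{\frac14\sqrt{\frac mn},\ \frac{m\sqrt k}{8n\sqrt\rho}\right\}\right\}.
\]
For $\theta\in[-w,w]^{[m]\times[k]}$, define $\mu_\theta$ as follows. The admissible attribute is uniform on $[m]$. Given its value $g$, draw independent signs $U_i,Z_i,Z_i'$ for $i\le k$, with means $0$, $\frac12+\theta_{g,i}$ and $\frac12$. The remaining attributes are the $U_i$, the protected attributes $P_i=U_iZ_i$ and the outcomes $O_i=U_iZ_i'$.

Let $M=\mu_0$, which is a tree model. For $m=1$, every $\mu_\theta$ is a tree distribution. Bounding the KL divergence of each $Z_i$ by its $\chi^2$ divergence gives
\begin{equation}\label{eq:kappa}
3\,\KL{\mu_\theta}{M}\le4kw^2\le kw/64.
\end{equation}

\emph{From a fair distribution to signs.}
By Lemma~\ref{lem:sep}, the output $Q$ has a cut for each $g$, which we select by a fixed rule. For $e=(g,i)$, put $v_e=1$ if $U_i$ is on the protected side and $v_e=-1$ otherwise. The vector $v$ is a post-processing of $Q$.

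Let $J(t)$ be $\log2$ minus the entropy of a sign with mean $t$, so that $J'(t)=\operatorname{artanh}t\ge t$ for $t\ge0$. The cost of a cut is a sum over $i$. The $i$th term is $J(\frac12)$ if $v_e=1$, and $J(\frac12+\theta_e)$ otherwise. A sign $v_e$ that disagrees with $\theta_e$ therefore loses at least $|\theta_e|/4$. By Proposition~\ref{prop:price},
\begin{equation}\label{eq:excess}
\KL{\mu_\theta}{Q}-\OPT(\mu_\theta)\ge\frac1{8m}\sum_e\big(|\theta_e|-\theta_ev_e\big).
\end{equation}

\emph{Bounding the correlation.}
Draw $\theta$ uniformly from its cube, and let $C=\sum_e\E[\theta_ev_e]$. The score of a row for the parameter $e=(g,i)$ is
\[
\zeta_e(x)=\frac{\partial\log\mu_\theta(x)}{\partial\theta_e}=\mathbf 1[x_A=g]\,\frac{Z_i}{1+Z_i(\frac12+\theta_e)}.
\]
Given $\theta$, these scores have mean zero, are uncorrelated, and have second moment at most $2/m$. Put $\omega_e=(w^2-\theta_e^2)/2\in[0,w^2/2]$, and let $X_1,\dots,X_n$ be the rows. Integration by parts in each $\theta_e$ gives
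\[
C=\sum_e\E\Big[\omega_e\,\frac{\partial}{\partial\theta_e}\E[v_e\mid\theta]\Big]=\sum_{j=1}^n\E F(v,X_j),
\qquad\text{where } F(v,x)=\sum_e\omega_ev_e\zeta_e(x).
\]
Since $\E|\sum_j\zeta_e(X_j)|\le\sqrt{2n/m}$, every algorithm satisfies
\begin{equation}\label{eq:c1}
C\le kw^2\sqrt{mn}.
\end{equation}

For a private algorithm, fix $j$ and let $v'$ be the output when $X_j$ is replaced by a fresh row. Given $\theta$, the vector $v'$ is independent of $X_j$. Hence $\E F(v',X_j)=0$ and $\E F(v',X_j)^2\le kw^4/2$. Given the two databases, the R\'enyi bound of order two shows that the $\chi^2$ divergence of the law of $v$ from that of $v'$ is at most $e^{2\rho}-1\le8\rho$. Applying Cauchy--Schwarz for fixed $\theta$ and fixed databases, and then Jensen's inequality, gives $\E F(v,X_j)\le\sqrt{8\rho\cdot kw^4/2}$. Therefore
\begin{equation}\label{eq:c2}
C\le2nw^2\sqrt{\rho k}.
\end{equation}

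\emph{Conclusion.}
By the choice of $w$, one of~\eqref{eq:c1} and~\eqref{eq:c2} gives $C\le mkw/4$. Since $\sum_e\E|\theta_e|=mkw/2$, the right side of~\eqref{eq:excess} has mean at least $kw/32$. So some $\theta$ has expected excess error at least $kw/32$. By~\eqref{eq:kappa}, this is at least $3\,\KL{\mu_\theta}{M}+kw/64$. As $k\ge d/4$, the theorem follows. For non-private algorithms, drop the second entry of the maximum in the definition of $w$ and use only~\eqref{eq:c1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $P$ and $O$ consist of $k$ bits each, let $A=U=\emptyset$, and put $N=2^k$. Under $M$, the strings $X_P$ and $X_O$ are equal and uniform. This is a tree model. Choose a uniformly random set $\Sigma\subseteq\{0,1\}^k$ of size $N/2$. Under $\mu_\Sigma$, both strings equal a uniform element $X$ of $\Sigma$. Then $\KL{\mu_\Sigma}{M}=\log2$ and $\OPT(\mu_\Sigma)=\log(N/2)$.

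A fair $Q$ is a product $Q_P\otimes Q_O$, so
\[
\KL{\mu_\Sigma}{Q}=\E_{\mu_\Sigma}[-\log Q_P(X)]+\E_{\mu_\Sigma}[-\log Q_O(X)]-\log(N/2).
\]
Averaged over $\Sigma$, the database and the algorithm's coins, each of the two cross-entropies is at least the conditional entropy $H(X\mid D)$ of a fresh draw $X$. Given $D$, this draw is a value not seen in $D$ with probability at least $1-2n/N$. In that case it is uniform over the unseen values, by symmetry. Hence
\[
H(X\mid D)\ge(1-2n/N)\log(N-n)\ge\log N-O(nk/N).
\]
The average error is therefore at least $\log(N/2)+2\log2-O(nk/N)$, and some $\Sigma$ has at least the average error.
\end{proof}

\end{document}
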